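# A Universal Closed-form Filter for Non-linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate filter is usually built for one given Hidden Markov Model, at a cost governed by its hidden dynamics. We show that a single filter serves all mixing models. We construct a closed-form recursion, independent of the model, such that every bounded posterior expectation of every mixing model is within $\epsilon$ of a linear function of its output, at all times and for all observations. The state space is arbitrary and the kernels need only be measurable in the state. If the likelihood is $\beta$-Hölder in a $p$-dimensional observation, the recursion has size $\epsilon^{-p/\beta-o(1)}$, and this exponent is optimal. For a finite alphabet its size is $\epsilon^{-o(1)}$. As a consequence, ordinary least squares learns the optimal filter from one trajectory, with the minimax exponent. When the model is known, the cost per step drops to $\epsilon^{-o(1)}$ for every $\beta>0$, against $\epsilon^{-2}$ for particle filters. An extension covers systems with Gaussian noise and bounded measurable drift and sensor, whose filters are learned in closed form with error $n^{-1/2+o(1)}$.

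## 1 Introduction

Consider a Hidden Markov Model $(X_t,Y_t)$ whose transition density $Q(u,x)$ and observation density $G(x,y)$ are taken with respect to probability measures $\mu$ on $E$ and $\lambda$ on $F$. The optimal filter $\pi_t$ is the law of $X_t$ given $Y_1,\dots,Y_t$. It obeys

$$\pi_t(dx)\ \propto\ G(x,y_t)\Big(\int Q(u,x)\,\pi_{t-1}(du)\Big)\mu(dx).\tag{1}$$

We ask what it costs to follow (1) with error $\epsilon$ at all times, and how much data and computation are needed when $Q$ and $G$ are unknown.

For a known mixing model, particle filters reach error $\epsilon$ with $O(\epsilon^{-2})$ operations per step (Le Gland and Oudjane, 2004). Cantelobre, Ciliberto, Guedj and Rudi (2024) approximate $Q$ and $G$ by Gaussian PSD Models, for which (1) has a closed form of constant order. Their cost is $\epsilon^{-6D/(\beta-D/2)}$, where $D$ is the number of variables of the kernels and $\beta$ their Sobolev smoothness. This beats sampling when the smoothness is several times the dimension. Their paper is our starting point.

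For an unknown model, sharp results mostly concern finite state spaces. Spectral methods rely on rank conditions (Hsu, Kakade and Zhang, 2012), and nonparametric emissions are treated by De Castro, Gassiat and Lacour (2016) and Lehéricy (2021). With $k$ states, $m$ symbols and no mixing, Han, Jiang and Wu (2024) attain the optimal prediction risk in time $n^{O(k^2+km)}$. The loss incurred by predicting from a short window is bounded by Sharan et al. (2018) and, for continuous states, by Park and Tu (2026).

For symmetric linear systems one can avoid estimating the model. Hazan, Singh and Zhang (2017) give a small fixed bank of features on which all such systems are nearly linear. Linear readouts are also universal for non-linear systems with fading memory (Boyd and Chua, 1985). However, fading memory alone leads to exponents that deteriorate with the mixing constant (Example 4).

### Approach & Contributions

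We use the upper bound on $Q$ contained in the mixing assumption. It makes $Q$ a compact operator, so that a bounded number of modes carry all the slowly decaying memory. Our contributions are as follows.

1. **A universal filter.** One explicit recursion of size $\epsilon^{-p/\beta-o(1)}$ approximates the filters of all models with a given mixing constant. Only a linear readout depends on the model (Theorem 1).
2. **Subpolynomial cost.** A known model can be filtered with $\epsilon^{-o(1)}$ operations per step, with no smoothness in the state (Theorem 2).
3. **Efficient learning with the optimal exponent.** Least squares on the universal features has squared error $n^{-2\beta/(2\beta+p)+o(1)}$. No rank, observability or identifiability condition is needed (Theorem 3 and Proposition 3).
4. **Gaussian noise.** Under forgetting in mean, a closed-form estimator attains a nearly parametric rate (Theorem 4 and Corollary 2).

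The dimension of the state appears in no exponent. The constants depend on the mixing constant, which may itself grow with the dimension, and we do not optimize them. They are very large, so these are statements about complexity rather than practical speed.

Section 2 introduces Memory Models, Section 3 builds the filter and Section 4 studies learning. Section 5 outlines the proofs and credits their ingredients. Section 6 weakens the mixing assumption. Complete proofs are in the appendices.

**Notation.** All spaces are standard Borel and all functions are measurable. We write $y_{s:t}=(y_s,\dots,y_t)$, and $q$ for the density of $X_1$. On $L^2(\mu)$, let $Qf=\int Q(\cdot,x)f(x)\mu(dx)$ and let $D_t$ be multiplication by $G(\cdot,y_t)$. The unnormalized filter is $\Gamma_t(f)=\langle q,D_1QD_2\cdots QD_tf\rangle$, so that $\pi_t(f)=\Gamma_t(f)/\Gamma_t(1)$. The TV norm of a density is its $L^1$ norm. Constants $C$ depend only on the parameters $K,B,p,\beta$ below and on the exponents chosen in each statement. Costs count real arithmetic operations and evaluations of dictionary functions.

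## 2 Memory Models

Fix $K\ge2$, $B\ge1$ and $p,\beta>0$. Fix also a *dictionary*, that is, finite families $\mathcal B_0,\mathcal B_1,\dots$ of real functions on $F$ such that $|\mathcal B_j|\le B2^{pj}$ and $\sum_{\psi\in\mathcal B_j}|\psi|\le1$.

**Assumption 1 (Regularity in the observation).** We have $G\le K$ and
$$G(x,y)=\sum_{j\ge0}\sum_{\psi\in\mathcal B_j}g_\psi(x)\psi(y),\qquad |g_\psi|\le K2^{-\beta j}\ \text{ for }\psi\in\mathcal B_j.$$

**Example 1 (Finite alphabet).** Let $\lambda$ be uniform, let $\mathcal B_0$ consist of the indicators of the symbols, and leave the other families empty. Then $p$ can be taken arbitrarily small.

**Example 2 (Hölder likelihood).** Let $F=[0,1]^p$ with Lebesgue measure, and let $G(x,\cdot)$ be bounded in $C^\beta$ uniformly in $x$. Take for $\mathcal B_j$ the normalized, rescaled monomials of degree less than $\beta$ on the dyadic cubes of side $2^{-j}$. The differences between local Taylor polynomials at consecutive scales give the required expansion.

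**Example 3 (Gaussian sensor).** Let $Y_t\sim\mathcal N(\mathsf s(X_t),I_{d'})$ with $|\mathsf s|\le R$. Take $\lambda(dy)\propto e^{2R|y|_1-|y|^2/2}dy$. For a constant $c_R$,
$$G(x,y)=c_R\,e^{-|\mathsf s(x)|^2/2}\sum_{\alpha\in\mathbb N^{d'}}\Big(\frac{\mathsf s(x)}{2R}\Big)^{\alpha}\psi_\alpha(y),\qquad \psi_\alpha(y)=\frac{(2Ry)^\alpha}{\alpha!}e^{-2R|y|_1}.$$
With $\mathcal B_j=\{\psi_\alpha:|\alpha|=j\}$, Assumption 1 holds for $\beta=1$ and every $p>0$. Only $B$ depends on $p$.

A *level* is a nonempty sequence $\mathbf j=(j_1,\dots,j_\ell)$ of nonnegative integers. We write $\ell$ for its length and $|\mathbf j|$ for its sum. Given $r\ge3$, an *index* of level $\mathbf j$ is a tuple $e=(i,k,\psi_1,\dots,\psi_\ell)$ with $1\le i,k\le r$ and $\psi_s\in\mathcal B_{j_s}$. There are at most $N_{\mathbf j}=r^2B^\ell2^{p|\mathbf j|}$ of them. Throughout, $A=4K^2$.

**Definition 1.** A Memory Model of order $r$ is a complex array $w=(w_e)$ such that
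$$\|w\|=\sum_{\mathbf j}\|w\|_{\mathbf j}<\infty,\qquad\text{where }\ \|w\|_{\mathbf j}=r^2A^\ell\max_{e\text{ of level }\mathbf j}|w_e|.$$
It defines $r\times r$ matrices $W_{ik}(y_{1:\ell})=\sum_{\psi_1,\dots,\psi_\ell}w_{(i,k,\psi_1,\dots,\psi_\ell)}\prod_s\psi_s(y_s)$, row vectors $a_t$ and an output $\Pi_t$:

$$a_0=(1,0,\dots,0),\qquad a_t=\sum_{s=0}^{t-1}a_s\,W(y_{s+1:t}),\qquad \Pi_t(w)=\frac{a_{t,3}}{a_{t,2}}.\tag{2}$$

### 2.1 Hidden Markov Models as Memory Models

**Proposition 1 (Exact representation).** Suppose that Assumption 1 holds, $\int q^2d\mu\le K$, $\iint Q^2d\mu\,d\mu\le K$ and $|f|\le1$. Let $\eta\in(0,1)$ and $r=3+\lfloor K/\eta^2\rfloor$. There is a real Memory Model $w$ of order $r$ such that $a_{t,2}=\Gamma_t(1)$ and $a_{t,3}=\Gamma_t(f)$ for all $t\geq 1$ and $y_{1:t}$, and

$$\|w\|_{\mathbf j}\le b_{\mathbf j}:=r^2K\eta^{-1}(AK\eta)^\ell\,2^{-\beta|\mathbf j|}.\tag{3}$$

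The proof is in Appendix A. By (3), a constant order suffices to make the memory decay at any prescribed geometric rate, however slowly the filter itself forgets.

## 3 Memory Models for filtering

### 3.1 Setting

**Assumption 2 (Mixing).** We have $1/K\le Q\le K$ and $1/K\le G\le K$.

The $\sigma$-mixing assumption of Cantelobre et al. (2024), imposed for every value of the observation, implies Assumption 2 with $K=\max(2,\sigma^{-2})$. Let $\mathcal M$ be the class of models satisfying Assumptions 1 and 2, with any state space $(E,\mu)$ and any law of $X_0$. Proposition 1 applies to all of them.

**Proposition 2 (Robustness to complex perturbations).** There is $\rho\in(0,1/2]$, depending only on $K$ and $\eta$, with the following property. Let $w$ be the model constructed in Proposition 1 and let $\|h\|\le\rho$. For all $t\ge1$ and $y_{1:t}$:

- (a) $|a_{t,3}(w+h)|\le A^t$;
- (b) under Assumption 2, $a_{t,2}(w+h)\ne0$ and $|\Pi_t(w+h)|\le5$.

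The proof is in Appendix A.

### 3.2 The universal filter

Fix $\kappa>p/\beta$. Choose $\kappa_0>p/\beta$ and $\delta\in(0,1/2)$ with $\kappa_0/(1-2\delta)<\kappa$. Choose $\eta\le1/(2AK)$ so small that

$$\sum_{\mathbf j}N_{\mathbf j}\,b_{\mathbf j}^{\kappa_0}<\infty,\qquad\sum_{\mathbf j}B^\ell\,b_{\mathbf j}^{\delta}<\infty.\tag{4}$$

This is possible because the two sums are geometric series in $\ell$, with ratios
$$\frac{B(AK\eta)^{\kappa_0}}{1-2^{p-\beta\kappa_0}}\qquad\text{and}\qquad\frac{B(AK\eta)^\delta}{1-2^{-\beta\delta}},$$
which do not involve $r$. The constants $r$ and $\rho$ are now fixed.

Next take a finite set $J$ of levels. Put $\omega_{\mathbf j}=b_{\mathbf j}/\rho$ outside $J$ and $\omega_{\mathbf j}=\omega_0$ on $J$. By (4), we can choose $J$ large and then $\omega_0>0$ small so that

$$\sum_{\mathbf j}N_{\mathbf j}\,\omega_{\mathbf j}^{\kappa_0}\le\tfrac12,\qquad\sum_{\mathbf j}\omega_{\mathbf j}^{\delta}\le\tfrac12.\tag{5}$$

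For an index $e$ of level $\mathbf j$, let $\omega_e=\omega_{\mathbf j}$ and $d_e=\rho\,\omega_{\mathbf j}/(r^2A^\ell)$. The *centres* are the Memory Models $c$ that vanish outside $J$ and satisfy $c_e\in d_e\mathbb Z$ and $\|c\|_{\mathbf j}\le b_{\mathbf j}$. They form a finite set $\mathcal C$, independent of the accuracy.

Finally, introduce one variable $\xi_e$ per index. For $\tau\in(0,1)$, let $\mathcal N_\tau$ be the set of monomials $\xi^\alpha$ whose weight $\omega^\alpha=\prod_e\omega_e^{\alpha_e}$ is at least $\tau$. This set is finite and closed under taking divisors. Let $\mathbb A_\tau$ be the algebra of real polynomials in which all other monomials are set to zero.

> **Algorithm 1: UniversalFilter**
>
> **Data:** $y_1,y_2,\dots$ and $\tau$.
>
> **For** $t=1,2,\dots$ and each $c\in\mathcal C$:
> 1. Compute $a_t\in\mathbb A_\tau^r$ by (2), with weights $w_e=c_e+d_e\xi_e$.
> 2. Compute $a_{t,3}/a_{t,2}$ in $\mathbb A_\tau$, using $0$ if $a_{t,2}$ has zero constant term.
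> 3. Let $\Phi_{t,c,\alpha}$ be the coefficient of $\xi^\alpha$ in the result, clipped to $[-5,5]$.
>
> **Result:** features $\Phi_t=\Phi(y_{1:t})\in\mathbb R^M$, where $M=|\mathcal C||\mathcal N_\tau|$.

The algorithm never uses $E$, $Q$ or $G$.

### 3.3 Accuracy and cost

**Theorem 1 (Universal filter).** Let $\kappa>p/\beta$ and $\epsilon\in(0,1/2)$, and define $\tau$ by $10\tau^{1-2\delta}=\epsilon$. The number of features, the memory and the cost per step of Algorithm 1 are at most $C\epsilon^{-\kappa}$. For every model in $\mathcal M$ and every $|f|\le1$, there is $\theta\in[-1,1]^M$ such that
$$\sup_{t\ge1}\ \sup_{y_{1:t}}\ \big|\pi_t(f)-\langle\theta,\Phi(y_{1:t})\rangle\big|\le\epsilon .$$

**Corollary 1 (The whole distribution).** Let $\epsilon\le1/(2K^2)$. For every model in $\mathcal M$ there is a map $\theta:E\to[-1,1]^M$ such that
$$\hat\pi_t(dx)\propto G(x,y_t)\,\langle\theta(x),\Phi_{t-1}\rangle\,\mu(dx)$$
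is a probability measure with $\|\hat\pi_t-\pi_t\|_{TV}\le2K^2\epsilon$ for all $t\ge2$ and $y_{1:t}$.

Call the dictionary *local* if at most $B$ members of each $\mathcal B_j$ are nonzero at a given point, and they can be listed in constant time. This is the case in Examples 1 and 2.

**Theorem 2 (Subpolynomial cost for a known model).** Suppose that the dictionary is local. Let $\kappa>p/\beta$, $\gamma>0$ and $\epsilon\in(0,1/2)$. For every model in $\mathcal M$ and every $|f|\le1$, there is a Memory Model $\hat w$ of order at most $C$, with at most $C\epsilon^{-\kappa}$ nonzero weights, such that
$$\sup_{t\ge1}\ \sup_{y_{1:t}}\ |\Pi_t(\hat w)-\pi_t(f)|\le\epsilon.$$
Once the weights are tabulated, one step of (2) costs at most $C\epsilon^{-\gamma}$ operations. The recursion retains $C\log(1/\epsilon)$ numbers and observations.

These results are proved in Appendix B. Thus closed-form filtering has a smaller online exponent than sampling for every $\beta>0$ and in every dimension. The next example shows that forgetting alone does not explain Theorem 1.

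**Example 4 (The upper bound on $Q$ cannot be dropped).** Let $E=\{\pm1\}^{\{0,\dots,L-1\}}$ be a shift register. With probability $1-\sigma$ it shifts and receives a fresh sign in position $0$. Otherwise it is resampled entirely. Let $G(x,y)=1+(1-\sigma)x_0y$ on $F=\{\pm1\}$. Then $Q\ge\sigma$ and $\sigma\le G\le2$ for every $L$. For nonempty $I$ and $t\ge L$,
$$\pi_t\Big(\prod_{i\in I}x_i\Big)=(1-\sigma)^{|I|+\max I}\prod_{i\in I}y_{t-i}.$$
These functions are orthogonal. At accuracy $\epsilon=(1-\sigma)^{2L}/2$ they require at least $\frac34(2^L-1)$ linear features. This is a power of $1/\epsilon$ whose exponent tends to infinity as $\sigma\to0$.

## 4 Learning the filter from one trajectory

### 4.1 Learning algorithm

We observe $(Y_t,Z_t)_{t\le n}$ from an unknown model, where $Z_t=\varphi(X_t,Y_{t+1})\in[-1,1]$. The target is $\mathbb E[Z_t\mid Y_{1:t}]=\pi_t(f)$, with $f(x)=\mathbb E[Z_t\mid X_t=x]$. When $Z_t=\varphi(Y_{t+1})$, this is forecasting from observations alone. When $Z_t=f(X_t)$, it is learning a filter from labelled or simulated data.

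Let $L=\lceil2K^2\log n\rceil$ and $\mathbf Y_t=Y_{t-L+1:t}$. Regress $Z_t$ on $\Phi(\mathbf Y_t)$ by ordinary least squares, using the times $t\le n$ that are multiples of $2L$. Let $\hat m$ be the fitted function, clipped to $[-1,1]$. We evaluate it on an independent trajectory $Y'$ with the same kernels and any initial law, whose filter is $\pi'_t$.

### 4.2 Learning rates

**Theorem 3.** Let $\kappa>p/\beta$. In each statement below, the parameters of Algorithm 1 are chosen independently of the model.

(a) For every model in $\mathcal M$, the estimator $\hat m$ is computed in time $Cn^{1+\kappa}$ and satisfies
$$\sup_{t>L}\ \mathbb E\big(\hat m(\mathbf Y'_t)-\pi'_t(f)\big)^2\le Cn^{-2/(2+\kappa)}.$$

(b) On every sequence $(y_t,z_t)\in F\times[-1,1]$, the Vovk–Azoury–Warmuth forecasts $\hat z_t$ based on $\Phi_t$ satisfy
$$\sum_{t\le n}(\hat z_t-z_t)^2-\inf_{\mathcal M,\ |f|\le1}\ \sum_{t\le n}(\pi_t(f)-z_t)^2\le Cn^{\kappa/(1+\kappa)}.$$

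For a finite alphabet $\kappa$ is arbitrarily small, so the rate is nearly parametric and the running time is nearly linear. For Hölder likelihoods, the exponents in Theorem 1 and Theorem 3(a) cannot be improved.

**Proposition 3 (Lower bounds).** In Example 2, with $K$ large enough in terms of $p$ and $\beta$, there is $c_0>0$ such that:

- any features with the approximation property of Theorem 1 number at least $c_0\epsilon^{-p/\beta}$;
- any estimator has worst-case risk at least $c_0n^{-2\beta/(2\beta+p)}$ in Theorem 3(a), already for labels $Z_t=\varphi(Y_{t+1})$.

Both results are proved in Appendix C.

## 5 Sketch of the proof of Theorem 1

The first step splits $Q$ into a finite-rank part and a remainder of norm $\eta$. Eliminating the remainder produces the memory in (2). This is the projection method of Zwanzig (1960) and Mori (1965).

The second step shows that the output is a bounded holomorphic function of the weights, uniformly in time. A perturbation of the weights acts as a small source term in (1), and mixing keeps the perturbed density in a narrow complex sector. Complex cones are studied by Rugh (2010), and analytic continuation of filters in a finite-dimensional parameter by Tadić and Doucet (2019). The point here is that the constant $A$ in the norm does not depend on $\eta$. We can therefore make $AK\eta$ as small as we wish, which removes the mixing constant from all exponents.

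The last step expands the output around finitely many centres and keeps the largest Taylor terms. This follows Cohen and DeVore (2016), who bounded Kolmogorov widths under holomorphic maps. Li and Zhang (2026) showed that such maps preserve the exponent of the widths up to an arbitrarily small loss. We prove the version we need directly, since our features must also be computable by a recursion.

## 6 Extension: learning beyond the mixing assumption

Gaussian noise violates Assumption 2. We replace it by conditions that hold on average.

**Assumption 3 (Forgetting in mean).** The chain is stationary, $\int q^2d\mu\le K$ and $\iint Q^2d\mu\,d\mu\le K$. For every $t\ge1$,
$$\mathbb E\big\|\mathbb P(X_t\in\cdot\mid X_0)-\mathbb P(X_t\in\cdot)\big\|_{TV}\le Ke^{-t/K},$$
$$\mathbb E\big\|\mathbb P(X_t\in\cdot\mid X_0,Y_{1:t})-\mathbb P(X_t\in\cdot\mid Y_{1:t})\big\|_{TV}\le Ke^{-t/K}.$$

In this section the windows have length $L=\lceil K\log n\rceil$, and the test trajectory is stationary.

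**Theorem 4.** Suppose that the dictionary admits every $p>0$, with only $B$ depending on $p$, as in Examples 1 and 3. Let $\gamma>0$. For each $n$ there is a function $k$ on $F^L\times F^L$, of rank at most $Cn^\gamma$ and independent of the model and the data, with the following property. Define
$$\hat m(\mathbf y)=\frac{\sum_{s=L}^nZ_s\,k(\mathbf y,\mathbf Y_s)}{\sum_{s=L}^nk(\mathbf y,\mathbf Y_s)},$$
clipped to $[-1,1]$ and set to $0$ when the denominator is not positive. For every model satisfying Assumptions 1 and 3,
$$\sup_{t\ge L}\ \mathbb E\big|\hat m(\mathbf Y'_t)-\pi'_t(f)\big|\le Cn^{-1/2+\gamma}.$$
Given one precomputed matrix, also independent of the model and the data, training costs $Cn^{1+\gamma}$ operations and each prediction costs $Cn^\gamma$.

**Proposition 4 (A sufficient condition).** Suppose that $Q\le K_0$, and that for some set $E_0$ we have $Q\ge1/K_0$ on $E\times E_0$ and $\int_{E_0}Q(u,x)\mu(dx)\ge3/4$ for all $u$. Then the stationary chain satisfies Assumption 3 for every $G$, with $K$ depending only on $K_0$.

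Forgetting under local mixing conditions is known (Douc et al., 2009). We include a short proof of this version.

**Corollary 2 (Non-linear systems with Gaussian noise).** Theorem 4 holds uniformly over the stationary systems
$$X_{t+1}\sim\mathcal N(\mathsf d(X_t),I_d),\qquad Y_t\sim\mathcal N(\mathsf s(X_t),I_{d'}),$$
where $\mathsf d$ and $\mathsf s$ are arbitrary measurable maps bounded by $R$. The constant depends only on $d,d',R$ and $\gamma$.

Thus the filter is learned at nearly the rate of a sample mean, although nothing is assumed about the regularity of the drift or the sensor. The proofs are in Appendix D.

## Appendix A. Properties of Memory Models

### A.1 Proof of Proposition 1

The squared Hilbert–Schmidt norm of $Q$ is at most $K$, so at most $K/\eta^2$ of its singular values exceed $\eta$. Let $v_4,\dots,v_r$ be the corresponding right singular vectors, padded with zeros, and let $u_i=Qv_i$ for $i\geq 4$. Add the three pairs
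$$(v_1,u_1)=(q,0),\qquad(v_2,u_2)=(0,1),\qquad(v_3,u_3)=(0,f).$$
All $u_i$ and $v_i$ have $L^2$ norm at most $\sqrt K$, and

$$Q=S+\sum_{i=1}^ru_i\langle v_i,\cdot\rangle,\qquad\|S\|\le\eta.\tag{6}$$

Viewing each $g_\psi$ as a multiplication operator, define
$$w_{(i,k,\psi_1,\dots,\psi_\ell)}=\langle v_i,\ g_{\psi_1}Sg_{\psi_2}\cdots Sg_{\psi_\ell}u_k\rangle.$$
Its modulus is at most $K^{\ell+1}\eta^{\ell-1}2^{-\beta|\mathbf j|}$, which gives (3). Summing over the dictionary gives

$$W_{ik}(y_{s+1:t})=\langle v_i,\ D_{s+1}SD_{s+2}\cdots SD_tu_k\rangle.\tag{7}$$

Insert (6) into $\langle q,D_1Q\cdots QD_tu_k\rangle$ and sort the terms by the position $s$ of the last finite-rank factor, with $s=0$ if there is none. By (7), these quantities satisfy (2). Hence $a_{t,k}=\Gamma_t(u_k)$ for $t\ge1$. ∎

### A.2 Proof of Proposition 2

Let $H$ denote the matrices associated with $h$, and write $|H|$ for the sum of the moduli of the entries. Since $\sum_{\psi\in\mathcal B_j}|\psi|\le1$,

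$$\sum_{\ell\ge1}A^\ell\sup_{y_{1:\ell}}|H(y_{1:\ell})|\le\|h\|\le\rho.\tag{8}$$

Let $a_t$ solve (2) for $w+h$. For $t\ge1$ define
$$\Delta_t=\sum_{s<t}a_sH(y_{s+1:t}),\qquad\phi_t=\sum_{s<t}\sum_ia_{s,i}\,(S^*D_{t-1})\cdots(S^*D_{s+1})\,v_i,$$
where the product is empty for $s=t-1$. Then $\phi_1=q$ and $\phi_{t+1}=S^*D_t\phi_t+\sum_ia_{t,i}v_i$. Using (7) and then (6), we obtain

$$a_{t,k}=\int u_k\,D_t\phi_t\,d\mu+\Delta_{t,k},\qquad\phi_{t+1}=Q^*D_t\phi_t+\sum_i\Delta_{t,i}v_i.\tag{9}$$

**Part (a).** We prove by induction that $\|\phi_t\|_2\le\sqrt KA^{t-1}$ and $|a_{t-1}|_\infty\le A^{t-1}$. Both hold for $t=1$. If they hold up to $t$, then $|\Delta_t|_1\le A^{t-1}$ by (8), and (9) gives
$$|a_t|_\infty\le(K^2+1)A^{t-1}\le A^t,\qquad\|\phi_{t+1}\|_2\le\sqrt K(K^{3/2}+1)A^{t-1}\le\sqrt KA^t.$$

**Part (b).** Under Assumption 2, all $u_i$ and $v_i$ are bounded by $\Lambda=K/\eta$. Indeed, $q\le K$, the operators $Q$ and $Q^*$ map the unit ball of $L^2$ to functions bounded by $K$, and each retained singular value exceeds $\eta$. Choose $\vartheta\in(0,\pi/3]$ such that
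$$(1-K^{-2})\tan\vartheta\le(1-K^{-2}/2)\,\vartheta,\qquad\text{and set}\qquad\rho=\frac{\sin\big(\vartheta/(2K^2)\big)}{8K^3\Lambda^2}.$$
Let $z_0=1$ and $z_t=\int|\phi_t|d\mu$. We prove by induction on $t\ge1$ that:

1. $\phi_t$ is almost everywhere nonzero, with values in a sector of half-angle $\vartheta$;
2. $z_{t-1}\le Az_t$;
3. $|a_{t-1}|_\infty\le2K\Lambda z_{t-1}$.

These hold for $t=1$. Assume that they hold up to $t$. Then $|a_s|_\infty\le2K\Lambda A^{t-s}z_t$ for $s<t$, so (8) gives

$$|\Delta_t|_1\le2K\Lambda\rho\,z_t.\tag{10}$$

By (9), $|a_t|_\infty\le K\Lambda z_t+|\Delta_t|_1\le2K\Lambda z_t$. This is the third claim at time $t+1$.

Let $\chi=Q^*D_t\phi_t$. After a rotation of the complex plane, assume that the sector of $\phi_t$ is centred on the positive axis. Then $\operatorname{Re}\chi\ge z_t/(2K^2)$. The slope $\operatorname{Im}\chi(x)/\operatorname{Re}\chi(x)$ is the average of $\operatorname{Im}\phi_t/\operatorname{Re}\phi_t$ under the probability measure proportional to
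$$Q(u,x)\,G(u,y_t)\operatorname{Re}\phi_t(u)\,\mu(du).$$
As $x$ varies, these measures all dominate $K^{-2}$ times one fixed probability measure. The slopes of $\chi$ therefore lie in an interval of length $2(1-K^{-2})\tan\vartheta$. Since $\arctan$ is 1-Lipschitz, $\chi$ lies in a sector of half-angle $\vartheta-\vartheta/(2K^2)$.

By (9) and (10),
$$|\phi_{t+1}-\chi|\le2K\Lambda^2\rho z_t\le\tfrac12\sin\big(\vartheta/(2K^2)\big)\,|\chi|.$$
The arguments of $\phi_{t+1}$ and $\chi$ thus differ by at most $\vartheta/(2K^2)$, and $|\phi_{t+1}|\ge|\chi|/2\ge z_t/A$. This completes the induction.

Finally let $m_t=\int|D_t\phi_t|d\mu\ge z_t/K$. By (10), $|\Delta_t|_1\le m_t/4$. The sector condition and (9) give $|a_{t,2}|\ge m_t/4>0$ and $|a_{t,3}|\le5m_t/4$. ∎

## Appendix B. Proof of Theorems 1 and 2

### B.1 Linearization

Let $w$ be given by Proposition 1. On the levels in $J$, round each $w_e$ towards zero to a multiple of $d_e$. Replace all other weights by zero. This produces a centre $c\in\mathcal C$. By (3),

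$$w_e=c_e+d_e\xi^*_e\quad\text{with }|\xi_e^*|\le1\text{ for every }e.\tag{11}$$

**Lemma 1.** Let $\Psi$ be holomorphic near the closed ball of radius $\rho$ around $w$, and bounded by $5$ on that ball. Let $\Psi_\alpha$ be the Taylor coefficient of $\xi^\alpha$ at zero of the map $\xi\mapsto\Psi\big((c_e+d_e\xi_e)_e\big)$. Then $|\Psi_\alpha|\le5$ and
$$\Big|\Psi(w)-\sum_{\xi^\alpha\in\mathcal N_\tau}\Psi_\alpha\,(\xi^*)^\alpha\Big|\le10\,\tau^{1-2\delta}.$$

*Proof.* If $|\xi_e|\le\omega_e^{\delta-1}$ for all $e$, then (5) gives $\|(d_e\xi_e)_e\|\le\rho\sum_{\mathbf j}\omega_{\mathbf j}^\delta\le\rho/2$. These radii exceed $1$, so in particular $\|w-c\|\le\rho/2$. The map in the statement is therefore bounded by $5$ on this whole polydisc. Cauchy's inequality gives $|\Psi_\alpha|\le5$.

Let $I$ be a finite set of levels containing all those with $\omega_{\mathbf j}\ge\tau$. Set $\xi_e=\zeta_{\mathbf j}\xi_e^*$ when $e$ has level $\mathbf j\in I$, and $\xi_e=0$ otherwise. We obtain a holomorphic function $g(\zeta)=\sum_{\mathbf n}g_{\mathbf n}\zeta^{\mathbf n}$ of finitely many variables, bounded by $5$ for $|\zeta_{\mathbf j}|\le\omega_{\mathbf j}^{\delta-1}$. Writing $\omega^{\mathbf n}=\prod_{\mathbf j}\omega_{\mathbf j}^{n_{\mathbf j}}$, Cauchy's inequality gives $|g_{\mathbf n}|\le5(\omega^{\mathbf n})^{1-\delta}$.

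The coefficient $g_{\mathbf n}$ is the sum of $\Psi_\alpha(\xi^*)^\alpha$ over the monomials that have total degree $n_{\mathbf j}$ in each level $\mathbf j$. All these monomials have weight $\omega^{\mathbf n}$. Hence
$$\Big|g(1,\dots,1)-\sum_{\xi^\alpha\in\mathcal N_\tau}\Psi_\alpha(\xi^*)^\alpha\Big|\le5\sum_{\omega^{\mathbf n}<\tau}(\omega^{\mathbf n})^{1-\delta}\le5\tau^{1-2\delta}\prod_{\mathbf j}\frac1{1-\omega_{\mathbf j}^\delta}\le10\tau^{1-2\delta},$$
where the last step uses (5). As $I$ increases to the set of all levels, $g(1,\dots,1)\to\Psi(w)$ by continuity. ∎

### B.2 Proof of Theorem 1

**Accuracy.** Fix $t$ and $y_{1:t}$. The output $\Pi_t$ is a rational function of finitely many continuous linear functionals of the weights. By Proposition 2(b), Lemma 1 applies to $\Psi=\Pi_t$, and $\Pi_t(w)=\pi_t(f)$.

Arithmetic in $\mathbb A_\tau$ computes the Taylor coefficients indexed by $\mathcal N_\tau$ exactly. For the centre $c$ of (11), the denominator is invertible and the clipping is inactive, so $\Phi_{t,c,\alpha}=\Psi_\alpha$. Set $\theta_{c,\alpha}=(\xi^*)^\alpha$, and set the entries of $\theta$ for the other centres to zero. This vector depends neither on $t$ nor on the observations. The error is at most $10\tau^{1-2\delta}=\epsilon$.

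**Cost.** By (5),
$$\sum_\alpha(\omega^\alpha)^{\kappa_0}=\prod_e(1-\omega_e^{\kappa_0})^{-1}\le2.$$
Thus $|\mathcal N_\tau|\le2\tau^{-\kappa_0}$, and at most $4\tau^{-\kappa_0}$ pairs of monomials have their product in $\mathcal N_\tau$. A multiplication in $\mathbb A_\tau$ therefore costs $O(\tau^{-\kappa_0})$. So does a division, which is a triangular solve.

The weight $c_e+d_e\xi_e$ is zero in $\mathbb A_\tau$ unless the level of $e$ is in $J$ or $\omega_e\ge\tau$. There are $O(\tau^{-\kappa_0})$ such indices. Their lengths are $O(\log(1/\tau))$, because $AK\eta\le1/2$. One step of (2) thus involves $O(\log(1/\tau))$ past vectors and observations. Since $r$ and $|\mathcal C|$ are constants, time and memory are $O(\tau^{-\kappa_0}\log(1/\tau))=O(\epsilon^{-\kappa})$. ∎

### B.3 Proof of Corollary 1

Apply Theorem 1 to $f_x=Q(\cdot,x)/K$. The resulting readout $\theta(x)$ is measurable, since the weights and their roundings are measurable in $x$. As $\pi_{t-1}(f_x)\ge K^{-2}$, the number $\langle\theta(x),\Phi_{t-1}\rangle$ is positive and approximates $\pi_{t-1}(f_x)$ with relative error at most $K^2\epsilon$. Substitute it in (1). Normalization at most doubles the relative $L^1$ error. ∎

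### B.4 Proof of Theorem 2

Choose the parameters of Section 3.2 so that also $\delta/(1-\delta)<\gamma$. Let $\hat w$ agree with $w$ on the levels with $b_{\mathbf j}\ge\tau$ and vanish elsewhere. By (4),
$$\|w-\hat w\|\le\tau^{1-\delta}\sum_{\mathbf j}b_{\mathbf j}^\delta\le C\tau^{1-\delta}.$$
Proposition 2(b) and the Schwarz lemma give $|\Pi_t(w+h)-\Pi_t(w)|\le10\|h\|/\rho$ for $\|h\|\le\rho$. Taking $\tau$ to be a small multiple of $\epsilon^{1/(1-\delta)}$ gives accuracy $\epsilon$.

The number of retained weights is at most $\tau^{-\kappa_0}\sum_{\mathbf j}N_{\mathbf j}b_{\mathbf j}^{\kappa_0}=O(\epsilon^{-\kappa})$, and their lengths are $O(\log(1/\epsilon))$. By locality, at most $r^2B^\ell$ indices of a given level contribute at a given time. The total number of contributing indices is at most $r^2\tau^{-\delta}\sum_{\mathbf j}B^\ell b_{\mathbf j}^\delta$. Each costs $O(\log(1/\epsilon))$ operations, so one step costs $O(\epsilon^{-\gamma})$. ∎

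## Appendix C. Proof of the learning rates

Here and in Appendix D we may assume that $n$ is large.

### C.1 Proof of Theorem 3

Apply Theorem 1 with an exponent $\kappa'\in(p/\beta,\kappa)$.

**Part (a).** We use Theorem 11.3 of Györfi et al. (2002) in the following form. Given $N$ i.i.d. pairs with labels in $[-1,1]$ and regression function $m$, clipped least squares over a linear space $V$ of dimension at most $M$ satisfies
$$\mathbb E\|\hat m-m\|^2\le C_0\frac{M(1+\log N)}N+8\inf_{g\in V}\|g-m\|^2.$$
Here $C_0$ is universal and the norm is $L^2$ of the design.

Since $Q\ge1/K$, the chain has an invariant law $\nu_*$ with density at least $1/K$. From any state it can be coupled with a stationary chain in $L-1$ steps, with failure probability at most $(1-1/K)^{L-1}\le n^{-2}$. The pair $(\mathbf Y_{2iL},Z_{2iL})$ is generated from $X_{2iL-L}$, and the earlier pairs are determined by time $2iL-2L+1$. By successive couplings, the $N=\lfloor n/2L\rfloor$ training pairs agree with i.i.d. stationary pairs outside an event of probability at most $1/n$.

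The regression function $m$ of a stationary pair is the value $\pi_L(f)$ of the filter started from $\nu_*$. Theorem 1 and the bound above give
$$\mathbb E\|\hat m-m\|^2\le C\Big(\frac{\epsilon^{-\kappa'}\log^2n}n+\epsilon^2\Big).$$

For $t>L$, the state $X'_{t-L}$ has density at most $K$. The law of $\mathbf Y'_t$ is therefore at most $K^2$ times the stationary law. Moreover,
$$|\pi'_t(f)-m(\mathbf Y'_t)|\le2(1-K^{-2})^L\le2n^{-2}.$$
Indeed, given the observations, the hidden chain is Markov, with kernels that do not depend on the initial law and that each dominate $K^{-2}$ times a fixed probability measure (Cappé et al., 2005, Section 4.3).

Taking $\epsilon=n^{-1/(2+\kappa)}$ proves the risk bound. Computing the features and solving the normal equations costs $O(n\epsilon^{-\kappa'}+nM^2+M^3)=O(n^{1+\kappa})$.

**Part (b).** For labels in $[-1,1]$ and features in $[-5,5]^M$, the Vovk–Azoury–Warmuth forecaster has regret at most $|\theta|_2^2+M\log(1+25n)$ against every $\theta$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). The readout of Theorem 1 has $|\theta|_2^2\le M$, and its loss exceeds that of $\pi_t(f)$ by at most $5\epsilon$ per step. Take $\epsilon=n^{-1/(1+\kappa)}$. ∎

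### C.2 Proof of Proposition 3

Fix a smooth nonzero function $\varphi$ with mean zero, $|\varphi|\le1$ and support in $(0,1/2)^p$. Divide $[1/2,1]^p$ into $k^p$ equal cubes, and place in the $i$-th cube a rescaled copy $\varphi_i$ of $\varphi$. For $\iota\in\{\pm1\}^{k^p}$ and a small constant $c_1$, let $h=c_1k^{-\beta}\sum_i\iota_i\varphi_i$.

Take $E=\{\pm1\}^2$ with uniform measure and uniform initial law, and set
$$Q(u,x)=1+\tfrac12u_2x_1,\qquad G(x,y)=1+\tfrac12x_1\varphi(y)+x_2h(y).$$
These models belong to $\mathcal M$ for a fixed $K$. To find the density of $Y_{1:t}$, expand the product of the transition densities. The averages over $x$ of $G$, $x_1G$, $x_2G$ and $x_1x_2G$ are $1$, $\varphi/2$, $h$ and $0$. Since $\varphi h=0$, the density is
$$\prod_{s<t}\Big(1+\tfrac14h(y_s)\varphi(y_{s+1})\Big).$$
Thus $Y$ is a Markov chain with uniform marginals. For $Z_t=\varphi(Y_{t+1})$, the target is $\pi_t(f)=\frac14\|\varphi\|_2^2\,h(y_t)$.

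The $\varphi_i$ are orthogonal, with squared norms of order $k^{-p}$. The squared $L^2$ distance from $h$ to any space of dimension $M$, averaged over $\iota$, is therefore at least a constant times $k^{-2\beta}(1-M/k^p)$. Taking $t=1$ and $k=\lceil(2M)^{1/p}\rceil$ proves the first claim.

For the second claim take $t=L+1$. Given $Y'_t=y\in[1/2,1]^p$, the sequence $Y'_{1:t-1}$ keeps its unconditional law, because $\varphi(y)=0$. By the chain rule, flipping one sign $\iota_i$ changes the law of the training data and $Y'_{1:t-1}$ by $O(nk^{-2\beta-p})$ in Kullback–Leibler divergence. It changes the target by order $k^{-2\beta-p}$ in squared $L^2$ norm, within the $i$-th cube. Assouad's lemma (Tsybakov, 2009, Section 2.7), with $k=\lceil n^{1/(2\beta+p)}\rceil$, gives a risk of order at least $k^{-2\beta}$. ∎

## Appendix D. Proofs for Section 6

### D.1 Proof of Theorem 4

**Features.** The function $\Gamma_L(1)$ is the density of a window with respect to $\lambda^{\otimes L}$. The regression function of the label on the window is $m=\Gamma_L(f)/\Gamma_L(1)$.

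By Proposition 2(a), Lemma 1 applies to $\Psi=A^{-L}a_{L,3}$. Let $\Phi$ now collect the clipped Taylor coefficients of this function at all centres, together with the constant $1$. Take the accuracy $\epsilon=A^{-L}/n$, which is at least $A^{-1}n^{-1-K\log A}$. Since $K$ and $A$ do not depend on $p$, we can choose $p$ and $\kappa$ with
$$p/\beta<\kappa\le\gamma/(3+3K\log A).$$
The count in B.2 gives $M=O(n^{\gamma/3})$. For each $g\in\{\Gamma_L(1),\Gamma_L(f)\}$ there is then a vector $\theta$ with

$$\sup|g-\langle\theta,\Phi\rangle|\le1/n,\qquad|\theta|_2\le A^L\sqrt M.\tag{12}$$

**The function $k$.** We use a regularized form of the change of density of Lewis (1978), obtained by the contraction argument of Cohen and Peng (2015). Let $\tau_0=(nA^L\sqrt M)^{-2}$. For a positive definite matrix $\Sigma$, put
$$\mathsf n_\Sigma=(\Phi^\top\Sigma^{-1}\Phi)^{1/2},\qquad T(\Sigma)=\tau_0I+\int\frac{\Phi\Phi^\top}{\mathsf n_\Sigma}\,d\lambda^{\otimes L}.$$
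If $\Sigma\preceq s\Sigma'$ with $s\ge1$, then $T(\Sigma)\preceq\sqrt s\,T(\Sigma')$. Hence $T$ is a $\frac12$-contraction for Thompson's metric, which is complete. Let $\Sigma$ be its fixed point. This is the precomputed matrix of the statement. Write $\mathsf n=\mathsf n_\Sigma$ and define
$$k(\mathbf y,\mathbf y')=\frac{\Phi(\mathbf y)^\top\Sigma^{-1}\Phi(\mathbf y')}{\mathsf n(\mathbf y')}.$$
The Cauchy–Schwarz inequality and the fixed-point equation give

$$|k(\mathbf y,\mathbf y')|\le\mathsf n(\mathbf y),\qquad\int\mathsf n\,d\lambda^{\otimes L}=\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\tau_0I)\big)\le M.\tag{13}$$

**Bias.** Let $\mathcal K$ be the integral operator with kernel $k$. The fixed-point equation gives
$$\mathcal K\langle\theta,\Phi\rangle=\langle\theta,\Phi\rangle-\tau_0\Phi^\top\Sigma^{-1}\theta.$$
Since $\Sigma\succeq\tau_0I$, the last term has modulus at most $\mathsf n\sqrt{\tau_0}\,|\theta|_2\le\mathsf n/n$. With (12) and (13), this yields $\|\mathcal Kg-g\|_1\le(2M+1)/n$ for both choices of $g$.

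**Variance.** Let $\hat\Gamma(f)$ and $\hat\Gamma(1)$ be the numerator and denominator of $\hat m$, each divided by $n-L+1$. Their means are $\mathcal K\Gamma_L(f)$ and $\mathcal K\Gamma_L(1)$. For fixed $\mathbf y$, their summands are bounded by $\mathsf n(\mathbf y)$.

Summand $s$ is determined by time $s+1$, and summand $s'$ is generated from $X_{s'-L}$. For $s'>s+L+1$, the first inequality of Assumption 3 bounds their covariance by $\mathsf n(\mathbf y)^2Ke^{-(s'-L-s-1)/K}$. Each variance is therefore at most $C\mathsf n(\mathbf y)^2L/n$. Integrating the standard deviation with (13) and adding the bias, we get

$$\mathbb E\|\hat\Gamma(f)-\Gamma_L(f)\|_1+\mathbb E\|\hat\Gamma(1)-\Gamma_L(1)\|_1\le CM\sqrt{L/n}.\tag{14}$$

**Putting everything together.** Pointwise,
$$\Gamma_L(1)\,|\hat m-m|\le4\big(|\hat\Gamma(f)-\Gamma_L(f)|+|\hat\Gamma(1)-\Gamma_L(1)|\big).$$
Where $\hat\Gamma(1)\ge\Gamma_L(1)/2>0$, this follows by subtracting the two quotients and using $|m|\le1$. Elsewhere it follows from $|\hat m-m|\le2$ and $\Gamma_L(1)\le2|\hat\Gamma(1)-\Gamma_L(1)|$. By (14),
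$$\mathbb E|\hat m(\mathbf Y'_t)-m(\mathbf Y'_t)|\le Cn^{-1/2+\gamma}.$$

By the Markov property, $\pi'_t(f)$ is the conditional expectation given $Y'_{1:t}$ of $\mathbb E[f(X'_t)\mid X'_{t-L},\mathbf Y'_t]$. Jensen's inequality and the second inequality of Assumption 3 then give $\mathbb E|\pi'_t(f)-m(\mathbf Y'_t)|\le K/n$. This proves the error bound.

Training only requires the sums of $\Phi(\mathbf Y_s)/\mathsf n(\mathbf Y_s)$ and of $Z_s\Phi(\mathbf Y_s)/\mathsf n(\mathbf Y_s)$. Processing one window, in training or in prediction, costs $O(Ln^{\gamma/3}+M^2)=O(n^\gamma)$. ∎

### D.2 Proof of Proposition 4

The hypotheses imply $\mu(E_0)\ge3/(4K_0)$, so $Q$ satisfies Doeblin's condition with a constant depending only on $K_0$. This gives the stationary law and the first inequality of Assumption 3. The two integral bounds follow from $Q\le K_0$.

For the second inequality, let $\tilde X_{0:t}$ be a conditionally independent copy of $X_{0:t}$ given $Y=Y_{1:t}$. The quantity to bound is

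$$\sup_{|g|\le1}\ \mathbb E\big[g(X_0,Y,X_t)-g(X_0,Y,\tilde X_t)\big].\tag{15}$$

Let $\iota_0=1$ and let $\iota_1,\dots,\iota_t$ be fair signs, independent of each other and of everything else. Set $(U_s,V_s)=(X_s,\tilde X_s)$ if $\iota_s=1$, and $(U_s,V_s)=(\tilde X_s,X_s)$ otherwise.

The observation factors in the joint density are unchanged by these exchanges. Given $(Y,U,V)$, the products $\iota_{s-1}\iota_s$ are therefore independent, and take the values $+1$ and $-1$ with odds
$$Q(U_{s-1},U_s)\,Q(V_{s-1},V_s)\ :\ Q(U_{s-1},V_s)\,Q(V_{s-1},U_s).$$
When $U_s$ and $V_s$ both lie in $E_0$, these odds are between $K_0^{-4}$ and $K_0^4$. The conditional mean of $\iota_{s-1}\iota_s$ then has modulus at most $1-K_0^{-4}$.

The difference inside (15) equals $\iota_t\,[g(U_0,Y,U_t)-g(U_0,Y,V_t)]$. Hence (15) is at most $2\,\mathbb E(1-K_0^{-4})^{N}$, where $N$ counts the times $1\le s\le t$ at which $X_s$ and $\tilde X_s$ both lie in $E_0$.

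Each of $X$ and $\tilde X$ has the law of the hidden chain, so its number of visits to $E_0$ stochastically dominates a binomial variable with parameters $(t,3/4)$. By Hoeffding's inequality, both make at least $2t/3$ visits outside an event of probability $2e^{-t/72}$, and then $N\ge t/3$. Therefore (15) is at most $2(1-K_0^{-4})^{t/3}+4e^{-t/72}$. ∎

### D.3 Proof of Corollary 2

Assumption 1 is verified in Example 3. Let $\mu(dx)$ be proportional to $\sup_{|v|\le R}e^{-|x-v|^2/2}dx$. The transition density with respect to $\mu$ is bounded in terms of $d$ and $R$. Let $E_0$ be a ball that has probability at least $3/4$ under $\mathcal N(v,I_d)$ for every $|v|\le R$. On $E\times E_0$, the transition density is bounded below in terms of $d$ and $R$. Proposition 4 and Theorem 4 apply. ∎
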